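# Approximation Algorithms for Two-Stage Covering Problems with Strict Chance Constraints and Independent Demands

Claude

*Autonomous unpublished manuscript*

## Abstract

In a two-stage chance-constrained covering problem, we buy a partial solution today and reserve a budget for tomorrow, when random demands appear at known, higher prices. The budget must suffice with probability at least $\rho$, and we minimize the first-stage cost plus the budget. Goyal and Ravi showed that meeting this constraint strictly is as hard as dense $k$-subgraph for explicit scenarios with two demands each. For independent demands they treated only the one-stage problem, and noted that it was unclear how even to describe a two-stage solution succinctly.

We give approximation algorithms for the two-stage problem that never violate the chance constraint. Suppose that demands come from independent sources, each emitting at most one demand, and that $\rho\ge 1/2$. We obtain constant factors for vertex cover, metric facility location, and rooted Steiner tree with uniform inflation. For set cover with $m$ sets and $n$ possible demands we obtain $O(\log mn)$. The algorithms are deterministic and take polynomial time even when $1-\rho$ is exponentially small. The selected scenarios are described by one linear inequality.

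For smaller $\rho$ the ratios grow by a factor $O(1/\rho)$, or $O(\log(2/\rho))$ in the independent-scenarios model of Goyal and Ravi. The results extend, at a further loss of $\kappa^2$, to sources whose conditional probabilities lie within a factor $\kappa$ of given values, provided cumulative probabilities can be computed.

## 1 Introduction

A chance constraint lets a planner ignore unlikely outcomes while promising a stated level of reliability. Consider a network in which each vertex independently requests a connection to the root with a known probability. We may build some edges now and set money aside to build others later at inflated prices. The reserve must be enough with probability $\rho=1-10^{-9}$. What should we build, and how much should we reserve?

Three things make this difficult. There are exponentially many scenarios, and the cost of each is NP-hard to compute. The scenarios that decide the answer are too rare to be sampled. Finally, the optimum is discontinuous in $\rho$: a slight increase in the allowed failure probability may let us ignore a demand of enormous cost. A solution of slightly lower reliability therefore tells us little about the cost of the reliability that was requested.

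We show that independence overcomes all three difficulties for the standard covering problems. The recourse can even be *separable*: each realized demand buys its own cheapest augmentation and ignores the others. After a suitable first stage, this rule is at least as reliable as the optimal policy, at a comparable cost.

### 1.1 Previous Work

Goyal and Ravi [11] studied robust covering problems with strict chance constraints. They proved dense $k$-subgraph hardness for explicit scenarios with two demands, and gave algorithms for scenarios with one demand. They reduced the one-stage problem with independent demands to weighted partial covering and left its two-stage version open. They also state a one-stage bound for general strictly monotone distributions. The averaging step in that proof appears to require diminishing returns, and we do not use it.

Agrawal, Saberi and Ye [1] also solve one-stage set cover with independent demands and a strict constraint. They show that estimating the probability that an optimal cover exceeds a given cost is hard.

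The closest two-stage result is that of Swamy [24], who handles black-box distributions for set cover, vertex cover, facility location and some cut problems. His algorithms increase the failure probability by a factor $1+\epsilon$, lose a factor $1+1/\epsilon$ in cost, and take time polynomial in $1/(1-\rho)$. He shows that violation is unavoidable with only sampling access. We know of no earlier two-stage approximation for these problems with independent demands and $\rho<1$ that meets the constraint strictly.

Expected cost [17, 19] and worst-case cost over implicit scenario families [7, 15, 16] are much better understood. We borrow from both lines of work. Our single-demand estimates are versions of strict cost sharing [17], and our set cover estimate adapts the dual sampling of Gupta, Nagarajan and Ravi [15]. Exponential moments are a standard way to enforce a chance constraint conservatively [21]. Kleinberg, Rabani and Tardos [20] use them in load balancing, together with a separation of large and small items.

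### 1.2 Our Contributions

We work with *sources*, each of which emits at most one demand. Independent sources include the independent-scenarios model of [11]. With prices that do not depend on the scenario, they also include its one-element explicit scenarios.

1. For independent sources and $\rho\ge1/2$, we give strict two-stage algorithms with the ratios in Table 1. Sources that emit two demands are already dense $k$-subgraph hard [11].

2. The algorithms come from one reduction to weighted partial covering. Its first ingredient is that $t$ rounds of partial covering outweigh every affordable solution by a factor $t$ on the demands where the two disagree. This leaves a surplus of probability. The second is a minimax argument showing that an exponential-moment bound on the separable recourse fits within that surplus.

3. The reduction extends to weakly dependent sources, such as Markov random fields of bounded weighted degree. If the two budgets are given, it needs only approximate marginals. A single solution with enlarged budgets is then at least as reliable as every $\rho$-reliable solution with the given budgets, under every distribution in the class.

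4. For general independent sources, some dependence on $\rho$ is necessary as $\rho\to0$.

| | Independent sources, $\rho\ge\frac12$ | Independent scenarios, any $\rho$ | $\kappa$-dependent sources, any $\rho$ |
|---|---|---|---|
| Vertex cover, facility location, Steiner tree | $O(1)$ | $O(\log\frac2\rho)$ | $O(\kappa^2/\rho)$ |
| Set cover | $O(\log mn)$ | $O(\log n+\log m\log\frac2\rho)$ | $O(\frac{\kappa^2}{\rho}\log mn)$ |

Table 1: Two-stage ratios with a strict chance constraint. Steiner tree has uniform inflation. For $\kappa>1$, the last column assumes an oracle for cumulative probabilities.

With $\rho=1$ and $k$ uniform sources, our problem contains $k$-robust set cover and Steiner tree. The first column matches the ratios of [15] for these special cases up to constant factors.

**Outline.** Section 2 defines the problem and records its hardness. Section 3 gives the reduction, assuming three properties of the covering problem. Section 4 verifies these properties, using two lemmas from Appendix A.

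## 2 Hardness of Approximation

**Problem Definition** We are given a set $U$ of $n$ demands and a set of items with first-stage costs $c$. For a set $X$ of items and $A\subseteq U$, let $f_X(A)$ be the minimum second-stage cost of serving $A$ once $X$ has been bought. All costs are nonnegative integers, every demand can be served, and $f_X(\emptyset)=0$. The function $f_X(A)$ is nonincreasing in $X$, and is nondecreasing and subadditive in $A$. We write $f_X(e)$ for $f_X(\{e\})$, and assume that a cheapest augmentation for one demand can be found in polynomial time.

Given $\rho\in(0,1]$ and a random scenario $A$, the goal is to find $X$ and $B\ge0$ attaining
$$\mathsf{OPT}=\min\{c(X)+B:\ \Pr[f_X(A)\le B]\ge\rho\}.$$

The demands are partitioned into *sources* $U_1,\dots,U_k$, and $A$ contains at most one demand from each. Different demands may be copies of the same element or location. We are given rational numbers $p_e>0$ with $\sum_{e\in U_i}p_e\le1$ for each $i$. For an integer $\kappa\ge1$, the distribution is *$\kappa$-dependent* if, almost surely,
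$$p_e/\kappa\ \le\ \Pr[e\in A\mid A\setminus U_i]\ \le\ \kappa p_e\qquad\text{for all } i \text{ and } e\in U_i. \tag{1}$$

The case $\kappa=1$ is that of *independent sources*. If in addition every $U_i$ is a singleton, we have the *independent-scenarios model*. A Markov random field of maximum weighted degree $\Delta$ satisfies (1) with its marginals and $\kappa=\lceil\exp(4\Delta)\rceil$; see [4] and [8, Fact 2.3].

The *cumulative probability* of $E\subseteq U$ is $F(E)=\Pr[A\subseteq E]$. For independent sources it is an explicit product.

The following is the familiar counting obstruction (compare [1, 20]). It shows that the exact problem is not in NP unless the polynomial hierarchy collapses.

**Proposition 2.1** *Deciding whether $\mathsf{OPT}\le B$ is #P-hard under Turing reductions, even for set cover in the independent-scenarios model.*

**Proof:** Give each demand $e$ probability $1/2$ and its own set, of price $a_e$ in both stages. Buying early never helps, so $\mathsf{OPT}\le B$ exactly when $\Pr[\sum_{e\in A}a_e\le B]\ge\rho$. Binary search on $\rho$ counts the solutions of a knapsack inequality. ■

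**Proposition 2.2** *For independent sources and arbitrary $\rho$, the Steiner tree version is at least as hard to approximate as rooted group Steiner tree. In particular, no constant ratio holds for all $\rho$ unless P = NP.*

**Proof:** Take a group Steiner instance with positive integer costs. For each group $g$, create a source that emits a uniformly random vertex of $g$. Set $\rho=\prod_g|g|^{-1}$, and let the inflation factor $\sigma$ be the total edge cost.

A solution with $B\ge\sigma$ is no cheaper than buying every edge at once. If $B<\sigma$, no recourse is affordable, so the solution is feasible exactly when its root component meets every group. The last assertion follows because group Steiner tree contains set cover. ■

## 3 Implicit Scenario Models: Reduction to Partial Covering

Logarithms are to base 2 unless written $\ln$. For a vector $v$ indexed by demands, $v(A)=\sum_{e\in A}v_e$. A *rate vector* is a vector $q\ge0$ with $q(U_i)\le1$ for all $i$. We write $\Pr_q$ and $\mathbb E_q$ for independent sources that emit each $e$ with probability $q_e$.

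A *fractional first stage* $x$ assigns a number in $[0,1]$ to each item. For each demand we need a polynomial-size linear program for serving that demand alone. Its value $d_e(x)\ge0$ must be convex and continuous in $x$, with $d_e(\mathbf 1_X)\le f_X(e)$.

Fix $\beta=15$. We assume the following properties, with integer parameters $\alpha,\gamma\ge1$. They must continue to hold when some items are made free in both stages.

**(P) Partial covering.** Given $C,B>0$ and rational weights $w\ge0$, we can find in polynomial time a set $X$ with $c(X)\le\alpha(C+B)$ such that, for every $X^*$ with $c(X^*)\le C$,
$$w(\{e:f_X(e)\le\beta B\})\ \ge\ w(\{e:f_{X^*}(e)\le B\}).$$

**(R) Rounding.** Given $x$, we can find in polynomial time a set $X$ with $c(X)\le\alpha\,c\cdot x$ and $f_X(e)\le\beta d_e(x)$ for all $e$.

**(S) Separability in expectation.** For every $X$ and rate vector $q$, with $Z=\mathbb E_qf_X(A)$, there exists $x$ with $c\cdot x\le c(X)+\beta Z$ and $\sum_eq_ed_e(x)\le\gamma Z$.

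Property (S) is used only in the analysis. We prove three theorems under these assumptions.

**Theorem 3.1** *Given $p,\kappa,\rho$ and budgets $C,B>0$, we can compute in deterministic polynomial time a first stage $X$, a budget $B'$, a set $W\subseteq U$ and a number $\varepsilon$, with*
$$c(X)=O(\alpha\kappa^2/\rho)(C+B),\qquad B'=O(\gamma\kappa^2/\rho)B,$$
*such that every distribution satisfying (1) has the following two properties.*

1. $\Pr\big[\sum_{e\in A}f_X(e)\le B'\big]\ge F(W)-\varepsilon$.
2. *If $c(X^*)\le C$ and $\rho^*=\Pr[f_{X^*}(A)\le B]\ge\rho$, then $F(W)-\varepsilon\ge\rho^*$.*

**Theorem 3.2** *For $\kappa$-dependent sources with an oracle for $F$, there is a deterministic polynomial-time $O((\alpha+\gamma)\kappa^2/\rho)$-approximation. Its output $(X,B')$ satisfies $\Pr[\sum_{e\in A}f_X(e)\le B']\ge\rho$.*

**Theorem 3.3** *In the independent-scenarios model, the same holds with ratio $O(\alpha+\gamma\log(2/\rho))$.*

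The inequality $\sum_{e\in A}f_X(e)\le B'$ describes the selected scenarios, and the separable recourse serves each of them within budget.

**Algorithm** The inputs are budgets $C,B>0$, weights $w$, and integers $t\ge1$ and $s\ge2$. Put $b=\beta B$ and $T=3s\gamma b$. Let $L_0$ be the total bit length of the numbers $p_e$, so that $L_0\ge\sum_e\log(1/p_e)$.

1. Start with $H=U$ and $X_1=\emptyset$. Repeat $t$ times, stopping early if a round leaves $H$ unchanged:

   (a) Apply (P) with the weights $w$ restricted to $H$, obtaining $Y$.

   (b) Add $Y$ to $X_1$, and delete from $H$ every $e$ with $f_Y(e)\le b$.

2. Put $W=U\setminus H$, and let $\bar p$ equal $p$ on $W$ and zero on $H$. Make the items of $X_1$ free. In this modified instance, define
$$\mathcal X=\{x: c\cdot x\le C+3\beta b\},\qquad \Psi(v)=\sum_{i=1}^k\log\Big(1+\sum_{e\in U_i}\bar p_e(2^{v_e}-1)\Big).$$

3. For each $\lambda=1,\dots,L_0$, approximately minimize $\Psi(\lambda d(x)/T)$ over $x\in\mathcal X$. Accept $\lambda$ whenever the minimum is at most $\lambda$, and only with a point $x$ of value at most $2\lambda$.

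4. Let $L$ be the largest accepted value and $x$ its point. If none is accepted, take $L=0$ and $x=0$. Round $x$ by (R) in the modified instance to obtain $X_2$.

5. Output $X=X_1\cup X_2$, $B'=3\kappa\beta T$ and $W$. Output $\varepsilon=2^{-L}$ if $L<L_0$, and $\varepsilon=0$ if $L=L_0$.

Step 1 has at most $n+1$ rounds. The function $\Psi(v)=\log\mathbb E_{\bar p}2^{v(A)}$ is convex and nondecreasing, so Step 3 is a convex program. Solving it and evaluating the result, each to additive error $1/3$, gives the required test in polynomial time [13]. By construction,
$$c(X)=O(t\alpha)(C+B),\qquad B'=O(\kappa s\gamma)B. \tag{2}$$

### 3.1 Expensive Demands

For a competitor $X^*$ with $c(X^*)\le C$, let $H^*=\{e:f_{X^*}(e)>B\}$. The competitor fails whenever a demand of $H^*$ appears. We give up on $H$ instead.

**Lemma 3.4** *For every competitor, $w(H^*\setminus H)\ge t\cdot w(H\setminus H^*)$.*

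**Proof:** Let $H_j$ be the set $H$ after round $j$, with $H_0=U$. By (P), round $j$ deletes weight at least $w(H_{j-1}\setminus H^*)$. Hence $w(H_j)\le w(H_{j-1}\cap H^*)$, that is,
$$w(H_j\setminus H^*)\le w(H_{j-1}\cap H^*)-w(H_j\cap H^*).$$
If a round changes nothing, the right side is zero and the lemma follows. Otherwise, sum over $j=1,\dots,t$. The right sides telescope to $w(H^*\setminus H)$, and each left side is at least $w(H\setminus H^*)$. ■

### 3.2 Cheap Demands

Every $e\in W$ has $f_{X_1}(e)\le b$. We first show that $\varepsilon$ bounds the risk from these demands.

**Lemma 3.5** *Under every distribution satisfying (1), $\Pr[\sum_{e\in A\cap W}f_X(e)>B']\le\varepsilon$.*

**Proof:** We may assume $L\ge1$. Let $v_e=Lf_X(e)/(\beta T)$ on $W$ and $v_e=0$ on $H$. By (R), $\Psi(v)\le2L$. The event in question is $v(A)>3\kappa L$.

Reveal the sources in order. Given the past, (1) bounds the expectation of $2^{v(A\cap U_i)}$ by
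$$1+\kappa\sum_{e\in U_i}\bar p_e(2^{v_e}-1)\le\Big(1+\sum_{e\in U_i}\bar p_e(2^{v_e}-1)\Big)^{\kappa}.$$
Thus $\mathbb E\,2^{v(A)}\le2^{2\kappa L}$, and Markov's inequality gives the bound $2^{-L}$.

The $i$th term of $\Psi(v)$ is nonnegative, and is at least $v_e+\log p_e$ for each $e\in U_i\cap W$. So $v(A)\le\Psi(v)+L_0$ in every scenario. If $L=L_0$, this is at most $3L$ and the event is impossible. ■

The central step is a converse. If any competitor has a small tail on $W$, even with optimal recourse, then our separable bound is small too.

**Lemma 3.6** *Let $\delta\in[0,1]$. If $c(X^*)\le C$ and $\Pr_{\bar p/s}[f_{X^*}(A)>B]\le\delta/16$, then $\varepsilon\le\delta/2$.*

**Proof:** Let $\lambda=\min\{L_0,\lceil\log(2/\delta)\rceil\}$, taking $\lambda=L_0$ if $\delta=0$. It suffices to show that $\lambda$ is accepted. The event $\mathcal E=\{f_{X^*}(A)>B\}$ satisfies $\Pr_{\bar p/s}[\mathcal E]\le2^{-\lambda-2}$.

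Let $D(q\|q')$ be the relative entropy, in bits, of $\Pr_q$ with respect to $\Pr_{q'}$. It is a sum over the sources, and hence is jointly convex in $(q,q')$. Let $Q$ be the compact convex set of rate vectors with $D(q\|\bar p)<\infty$.

*Step 1: distributions near $\bar p$ have small expected cost.* Suppose $D(q\|\bar p)\le\lambda$. Mixing both arguments with the zero vector gives $D(q/s\,\|\,\bar p/s)\le\lambda/s\le\lambda/2$. Data processing for the indicator of $\mathcal E$ gives
$$D(q/s\,\|\,\bar p/s)\ \ge\ (\lambda+2)\Pr\nolimits_{q/s}[\mathcal E]-1.$$
Therefore $\Pr_{q/s}[\mathcal E]\le1/2$.

Put $g=f_{X^*\cup X_1}$. We use a stopping argument in the style of Hoffmann-Jørgensen [18]. Under $\Pr_{q/s}$, scan the sources and collect their demands in a pile. As soon as the pile's $g$-value exceeds $B$, close it and begin another.

A closed pile has value at most $B+b$, since $g(e)\le b$ on $W$. The last, open pile has value at most $B$. By independence and monotonicity, each new pile closes with conditional probability at most $\Pr_{q/s}[g(A)>B]\le1/2$. The expected number of closed piles is thus at most 1. Subadditivity gives
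$$\mathbb E_{q/s}\,g(A)\le 2B+b\le3b.$$
Apply (S) to $X^*$ and $q/s$ in the modified instance. We obtain $x\in\mathcal X$ with $q\cdot d(x)\le3s\gamma b=T$.

*Step 2: arbitrary $q\in Q$.* Write $D=D(q\|\bar p)$ and $\theta=\lambda/(\lambda+D)$. The vector $q'=\theta q+(1-\theta)\bar p$ satisfies $D(q'\|\bar p)\le\theta D\le\lambda$ and $q'\ge\theta q$. Step 1 applied to $q'$ gives $x\in\mathcal X$ with $q\cdot d(x)\le T/\theta$. Equivalently,
$$\frac\lambda T\,q\cdot d(x)-D(q\|\bar p)\le\lambda. \tag{3}$$

*Step 3: one $x$ works for all $q$.* The left side of (3) is continuous, convex in $x$ and concave in $q$. By the minimax theorem, a single $x\in\mathcal X$ satisfies (3) for all $q\in Q$. The Gibbs variational formula, applied to each source, states that
$$\Psi(v)=\max_{q\in Q}\{q\cdot v-D(q\|\bar p)\}.$$
Hence $\Psi(\lambda d(x)/T)\le\lambda$, and $\lambda$ is accepted. ■

To meet the hypothesis of Lemma 3.6, we thin the distribution. The next inequality is a variant of one from reliability theory [3].

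**Lemma 3.7** *For a rate vector $q$ and $u\ge1$, let $r=\Pr_q[f_{X^*}(A)\le B]>0$. Then $\Pr_{q/u}[f_{X^*}(A)>B]\le\ln(1/r)/u$.*

**Proof:** Let $\theta=1/u$. We claim that $\mathbb E_{\theta q}h^\theta\ge(\mathbb E_qh)^\theta$ for every $h\ge0$ that is nonincreasing under inclusion. For one source, either $h$ vanishes or we may normalize $h(\emptyset)=1$. Then
$$\mathbb E_{\theta q}h^\theta=1-\theta+\theta\,\mathbb E_qh^\theta\ \ge\ 1-\theta+\theta\,\mathbb E_qh\ \ge\ (\mathbb E_qh)^\theta.$$
Averaging $h$ over one source leaves a nonincreasing function of the others, so the claim follows by induction. Apply it to the indicator of $f_{X^*}(A)\le B$, and use $1-r^{1/u}\le\ln(1/r)/u$. ■

### 3.3 General Distribution Model

**Proof of Theorem 3.1:** Run the algorithm with
$$w=p,\qquad t=\lceil2\kappa^2/\rho\rceil,\qquad u=\lceil16/\rho\rceil,\qquad s=\kappa u.$$
The costs follow from (2), and Property 1 follows from Lemma 3.5.

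For Property 2, let $G=H\cap H^*$ and define
$$\pi=\Pr[A\cap G=\emptyset],\qquad \delta=\Pr[A\cap G=\emptyset\text{ and }f_{X^*}(A\cap W)>B].$$
When the competitor succeeds, $A$ avoids $G$ and $f_{X^*}(A\cap W)\le B$. Hence
$$\pi-\delta\ge\rho^*\ge\rho. \tag{4}$$

*The expensive demands use at most $\delta/2$.* Take $e\in H^*\setminus H$, say $e\in U_i$. The other sources avoid $H^*$ with probability at least $\rho$. By (1), $\Pr[A\cap H^*=\{e\}]\ge\rho p_e/\kappa$. These events are disjoint, and each is contained in the event defining $\delta$. Thus $\delta\ge\rho\,p(H^*\setminus H)/\kappa$. By Lemma 3.4,
$$\pi-F(W)\ \le\ \kappa\,p(H\setminus H^*)\ \le\ \frac\kappa t\,p(H^*\setminus H)\ \le\ \frac{\kappa^2\delta}{\rho t}\ \le\ \frac\delta2. \tag{5}$$

*The cheap demands use at most $\delta/2$.* Condition on $A\cap G=\emptyset$. Given all other sources, a source still emits each of its demands $e\in W$ with probability at least $p_e/\kappa$, since the conditioning only removes other outcomes. By averaging, the same holds given only the earlier sources.

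Reveal the sources in order, and retain an emitted $e\in W$ with the probability that makes its conditional rate exactly $p_e/\kappa$. The retained subset of $A\cap W$ has law $\Pr_{\bar p/\kappa}$. By monotonicity,
$$\Pr\nolimits_{\bar p/\kappa}[f_{X^*}(A)\le B]\ge(\pi-\delta)/\pi.$$
Lemma 3.7 and (4) now give
$$\Pr\nolimits_{\bar p/s}[f_{X^*}(A)>B]\ \le\ \frac1u\ln\frac\pi{\pi-\delta}\ \le\ \frac\delta{u(\pi-\delta)}\ \le\ \frac\delta{16}.$$
So $\varepsilon\le\delta/2$ by Lemma 3.6. Together with (4) and (5), this yields $F(W)-\varepsilon\ge\pi-\delta\ge\rho^*$. ■

**Proof of Theorem 3.2:** With $C=B=\Lambda$, Theorem 3.1 gives $c(X)+B'\le K\Lambda$ for a known $K=O((\alpha+\gamma)\kappa^2/\rho)$. Start from a positive $\Lambda<1/K$ and double it until $F(W)-\varepsilon\ge\rho$. Return $X$ and $\lfloor B'\rfloor$.

The output is feasible by Property 1 and the integrality of costs. By Property 2, the test succeeds once $\Lambda\ge\mathsf{OPT}$. If it succeeds on the first trial, the output costs zero. Otherwise $\Lambda<2\,\mathsf{OPT}$. ■

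### 3.4 Independent Scenarios Model

**Proof of Theorem 3.3:** For $p_e<1$, let $\ell_e=-\ln(1-p_e)$ and choose a rational $w_e\in[\ell_e,2\ell_e]$. Give each demand with $p_e=1$ a weight exceeding the sum of these weights. Run the algorithm with $t=4$ and an integer $s=\Theta(\log(2/\rho))$ satisfying $s\ge32\log(2/\rho)$.

By independence and Lemma 3.5, the output has reliability at least $F(W)(1-\varepsilon)$. We show that this is at least $\rho^*$ for every competitor with $\rho^*\ge\rho$. The doubling search above, with this test, and (2) then finish the proof.

The set $H^*$ contains no demand with $p_e=1$. By Lemma 3.4, neither does $H$, and $\ell(H\setminus H^*)\le\ell(H^*\setminus H)/2$. Let $G=H\cap H^*$ and $r=\Pr[f_{X^*}(A\cap W)\le B]\ge\rho$. Independence gives
$$r\le\exp(-\ell(H^*\setminus H)),\qquad \rho^*\le r\exp(-\ell(G)).$$
Consequently,
$$F(W)=\exp(-\ell(G)-\ell(H\setminus H^*))\ \ge\ \sqrt r\,\exp(-\ell(G))\ \ge\ \rho^*/\sqrt r.$$

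Put $\delta=1-r$. If $\delta\le1/2$, then $\ln(1/r)\le2\delta$. Otherwise $\ln(1/r)\le2\delta\ln(1/\rho)$. In both cases $\ln(1/r)/s\le\delta/16$. Lemmas 3.7 and 3.6 give $1-\varepsilon\ge1-\delta/2\ge\sqrt r$, as required. ■

## 4 Covering Problems

We now verify (P), (R) and (S). Each problem below is closed under making items free. By Lemma A.1, it suffices to prove (P) for weights in $\{0,\dots,n\}$. Table 1 follows from Theorems 3.2, 3.3 and 4.1–4.3.

### 4.1 Two-Stage Chance-Constrained Set Cover and Vertex Cover

**Problem Definition** The items are $m$ subsets of $U$. A set $S$ costs $c_S$ in the first stage and $c'_S\ge c_S$ in the second. Each demand lies in at most $\phi\le m$ sets. Vertex cover is a case with $\phi=2$.

Let $m_e=\min_{S\ni e}c'_S$ and $d_e(x)=m_e\max\{0,1-\sum_{S\ni e}x_S\}$.

**Theorem 4.1** *Set cover has the three properties with $\alpha=O(\min\{\phi,\log 2n\})$ and $\gamma=O(\log2\phi)$.*

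**Proof:** (P) Demands with $m_e\le B$ need no purchase. Every other demand has $f_{X^*}(e)\le B$ exactly when $X^*$ covers it. Replace each of them by $w_e$ copies.

Covering a prescribed number of $N$ elements at minimum cost admits ratios $O(\log 2N)$ [23] and $\max\{2,\phi\}$ [2]. Run the algorithm with the better ratio for every target. Keep the largest target whose solution costs at most that ratio times $C$.

(R) The vector $2x$ fractionally covers the demands with $\sum_{S\ni e}x_S\ge1/2$. Greedy or threshold rounding covers them at cost at most $2\min\{\phi,1+\ln n\}\,c\cdot x$. Every other demand has $m_e\le2d_e(x)$.

(S) We adapt the dual sampling of [15]; see also [12]. Discard the demands that are covered by $X$ or have $q_e=0$, and put $\mu=1+\ln\phi$. Consider
$$\min\Big\{c'\cdot y+\frac1\mu\sum_eq_em_eu_e:\ \sum_{S\ni e}y_S+u_e\ge1\ \ \forall e,\quad y,u\ge0\Big\}.$$
An optimal dual $z$ satisfies $z(S)\le c'_S$ and $0\le z_e\le q_em_e/\mu$. Put $\xi_e=z_e/q_e$, so that $\xi_e\le c'_S/\mu$ whenever $e\in S$.

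Call $e\in U_i$ *good* if $\xi((A\cap S)\setminus U_i)\le3c'_S$ for all $S\ni e$. This event is independent of whether $e\in A$. The sum in it has independent terms in $[0,c'_S/\mu]$, one per source, and mean at most $c'_S$. Using $\exp(y)\le1+2y$ on $[0,1]$, it exceeds $3c'_S$ with probability at most $\exp(2\mu-3\mu)\le1/(2\phi)$. So each demand is good with probability at least $1/2$.

The good demands of $A$ place total $\xi$-weight at most $4c'_S$ in any set $S$. Therefore $f_X(A)$ is at least a quarter of their total weight, and $Z\ge\sum_ez_e/8$. The primal optimum is thus at most $8Z$. The vector $x=\min\{\mathbf 1,\mathbf 1_X+y\}$ satisfies $c\cdot x\le c(X)+8Z$ and $\sum_eq_ed_e(x)\le8\mu Z$. ■

### 4.2 Two-Stage Chance-Constrained Facility Location

**Problem Definition** Demands and facilities lie in a metric space. Facility $j$ costs $c_j$ in the first stage and $c'_j\ge c_j$ in the second. The second-stage cost also includes the distance from each realized demand to an open facility.

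Let $m_e=\min_j(c'_j+\operatorname{dist}(e,j))$ and
$$d_e(x)=\min\Big\{\sum_j\operatorname{dist}(e,j)z_j+m_e\Big(1-\sum_jz_j\Big):\ 0\le z\le x,\ \sum_jz_j\le1\Big\}.$$

Here and in Section 4.3, we prove (S) by sampling, as in [14, 17]. Let $A,A'$ be independent draws from $\Pr_q$. Let $Y$ consist of $X$ and the items of an optimal recourse for $A'$, and put $x=\mathbb E\,\mathbf 1_Y$. Then $c\cdot x\le c(X)+Z$, and convexity gives
$$\sum_eq_ed_e(x)\le\mathbb E\sum_{e\in A}f_Y(e). \tag{6}$$
To bound the right side, condition on each source's unordered pair of outcomes. This fixes $A\cup A'$, and independent fair coins decide which outcome of each source belongs to $A$.

**Theorem 4.2** *Facility location has the three properties with $\alpha,\gamma=O(1)$.*

**Proof:** (P) Demands with $m_e\le B$ need no purchase, so set their weights to zero. Apply Lemma A.2 with radius $B$. Price each cluster at the first-stage cost of the cheapest facility within $4B$ of its center, discarding clusters that have none.

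Taking $O=X^*$ in the lemma shows that clusters of total price at most $C$ have the required weight. The knapsack dynamic program finds the best such collection. After we open its facilities, all its demands are within $7B$ of an open facility.

(R) We use filtering [22]. Ignore demands with $m_e\le2d_e(x)$. For every other demand, Markov's inequality shows that the facilities within distance $2d_e(x)$ have $x$-mass at least $1/2$. Greedily choose disjoint such balls in nondecreasing order of radius, and open the cheapest facility in each. This costs at most $2c\cdot x$ and leaves each of these demands within $6d_e(x)$ of an open facility.

(S) Treat the facilities of $X$ as free, and fix an optimal solution for $A\cup A'$. Consider a facility $j$ used by this solution. Let $D_j$ be the total connection cost of its demands, and let $K$ and $K'$ count its demands in $A$ and $A'$ respectively.

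Adding $j$ to $Y$ does not improve the solution for $A'$. With the triangle inequality, this gives $K'\operatorname{dist}(j,Y)\le c'_j+2D_j$ when $K'\ge1$. A demand can also open $j$ itself. So every $e\in A$ assigned to $j$ satisfies
$$f_Y(e)\le\operatorname{dist}(e,j)+\frac{c'_j+2D_j}{\max\{K',1\}}.$$

Suppose $h$ sources have both outcomes assigned to $j$, and $N$ sources have exactly one. Then $K'=h+J$ and $K=h+N-J$, where $J$ is binomial with parameters $N$ and $1/2$. Therefore
$$\mathbb E\frac K{\max\{K',1\}}\le1+2\,\mathbb E\frac{N-J}{J+1}=1+2\sum_{a=0}^{N-1}\binom N{a+1}2^{-N}\le3.$$
Summing over $j$, the conditional expectation in (6) is at most $\sum_j(3c'_j+7D_j)\le7f_X(A\cup A')$. By subadditivity, we may take $\gamma=14$. ■

### 4.3 Two-Stage Chance-Constrained Steiner Tree

**Problem Definition** The items are the edges of an undirected graph with root $r$ and lengths $c$. Each demand sits at a vertex that must be connected to $r$. Second-stage prices are $\sigma c$, for a common $\sigma\ge1$. The first stage need not be connected.

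Let $d_e(x)$ be the minimum of $\sigma c\cdot y$ over $y\ge0$ such that the capacities $x+y$ support a unit flow from $e$ to $r$.

**Theorem 4.3** *Steiner tree has the three properties with $\alpha,\gamma=O(1)$.*

**Proof:** (R) Put $\ell_e=d_e(x)/\sigma$, and let $y^e$ attain $d_e(x)$. Scan the demands in nondecreasing order of $\ell_e$. Add $e$ to an initially empty set $N$ if $\operatorname{dist}(e,N\cup\{r\})>4\ell_e$.

View edges as line segments. The balls of radius $2\ell_e$ around the demands of $N$ are disjoint and exclude $r$. Every distance cut within the ball of $e$ has capacity at least 1 under $x+y^e$. Integrating over the radius, the portions of edges in this ball have $(x+y^e)$-weighted length at least $2\ell_e$. The vector $y^e$ contributes at most $\ell_e$, so $x$ contributes at least $\ell_e$. Hence $\sum_{e\in N}\ell_e\le c\cdot x$.

The vector $x+\sum_{e\in N}y^e$ is feasible for the cut relaxation of Steiner tree on $N\cup\{r\}$, and costs at most $2c\cdot x$. The algorithm of [10] finds a tree of cost at most twice the optimum of this relaxation, hence at most $4c\cdot x$. Every demand $e$ is within $4\ell_e$ of this tree, so its recourse cost is at most $4d_e(x)$.

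(P) Put $\ell=B/\sigma$. Applying the preceding argument to $\mathbf 1_{X^*}$ gives a rooted tree of cost at most $4C$ that is within $4\ell$ of every demand with $f_{X^*}(e)\le B$. Let $O$ be a maximal set of its vertices with pairwise distances greater than $\ell$. A tour of the tree shows that $|O|\ell\le8C+\ell$. All the demands just mentioned are within $5\ell$ of $O$.

Apply Lemma A.2 with radius $5\ell$. Some clusters of the required total weight have centers within $20\ell$ of distinct points of $O$. These centers can be joined to $r$ at cost at most
$$M=4C+20(8C+\ell)=O(C+B).$$

Form the metric consisting of $r$ and $w(E_i)$ copies of each center $v_i$. Avoiding Steiner vertices costs at most a factor 2. Run the 2-approximation for rooted $k$-MST [9] for every target, and keep the largest target whose tree costs at most $4M$. The clusters reached have the required weight. Their demands are within $15\ell$ of the tree, so each has recourse cost at most $15B$.

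(S) We use the tour argument of [14]. Give the edges of $X$ length zero and all other edges their second-stage prices. There is a tour from $r$ through the symmetric difference of $A$ and $A'$, of length at most $2f_X(A\cup A')$. Fix it before tossing the coins.

Demands in $A\cap A'$ have $f_Y(e)=0$. Let each $e\in A\setminus A'$ follow the tour until it meets $A'\cup\{r\}$. The distance traveled bounds $f_Y(e)$.

The $h$th demand preceding a given leg uses that leg only if all $h$ preceding demands belong to $A\setminus A'$. This has probability $2^{-h}$ if they come from distinct sources, and zero otherwise. Each leg is therefore used at most once in expectation. By (6) and subadditivity, we may take $\gamma=4$. ■

We have not optimized the constants. Proposition 2.2 does not apply to the independent-scenarios model, and we leave open whether the factor $\log(2/\rho)$ can be removed there for $\rho$ close to zero. The best dependence on $\kappa$ is also open.

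## A Partial Covering Results

The first lemma is a standard guess-and-round argument.

**Lemma A.1** *If (P) holds for weights in $\{0,\dots,n\}$, then it holds for all nonnegative rational weights with $3\alpha$ in place of $\alpha$.*

**Proof:** Say that our solution *serves* $e$ if its recourse cost for $e$ is at most $\beta B$, and that a competitor serves $e$ if its cost is at most $B$. Call $e$ *affordable* if the given routine, run with weight only on $e$, serves $e$. Competitors serve only affordable demands. List the affordable demands of positive weight as $e_1,\dots,e_h$, in nonincreasing order of weight.

Form one candidate by running the routine with unit weights on the whole list. For each $j$, form another candidate as the union of three runs:

1. one with unit weights on $e_1,\dots,e_{j-1}$;
2. one with unit weight on $e_j$;
3. one with weights $\lfloor nw_e/w_{e_j}\rfloor$ on the later demands.

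Return the candidate that serves the most weight.

If a competitor serves the whole list, so does the first candidate. Otherwise, let $e_j$ be the first demand that it misses. Candidate $j$ serves $e_1,\dots,e_j$. On the later demands, it loses at most $w_{e_j}$ to the competitor through rounding, and serving $e_j$ makes up for this. ■

The second lemma is the greedy clustering of Charikar et al. [5], with the charging argument of Chen, Li, Liang and Wang [6, Theorem 3]. We include a proof for weighted demands.

**Lemma A.2** *Given weighted demands in a finite metric space and a radius $R$, we can find in polynomial time disjoint clusters $E_i$ of demands, with centers $v_i$, such that:*

1. *Every demand of $E_i$ is within $3R$ of $v_i$.*
2. *For every point set $O$, there is a collection of clusters whose centers are within $4R$ of distinct points of $O$, and whose total weight is at least that of the demands within $R$ of $O$.*

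**Proof:** Discard demands of weight zero. While demands remain, choose a point $v_i$ maximizing the weight of the set $G_i$ of remaining demands within $R$ of it. Let $E_i$ be the remaining demands within $3R$ of $v_i$, and remove them.

Fix $O$, with all its points initially unmarked, and follow this process. Let $Q$ be the set of remaining demands within $R$ of an unmarked point. If $E_i$ misses $Q$, skip step $i$. Otherwise select cluster $i$ and mark one point, as follows.

If $G_i$ meets $Q$, mark an unmarked point $o$ within $R$ of a demand of $G_i$. All remaining demands within $R$ of $o$ lie in $E_i$, so $w(Q)$ drops by at most $w(E_i)$.

If $G_i$ misses $Q$, mark an unmarked point $o$ within $R$ of a demand of $E_i$. Then $Q$ loses only demands of $E_i\setminus G_i$ and remaining demands within $R$ of $o$. The latter weigh at most $w(G_i)$, by the choice of $v_i$. Again $w(Q)$ drops by at most $w(E_i)$.

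In both cases $\operatorname{dist}(v_i,o)\le4R$. Since $Q$ is empty at the end, the selected clusters have the required weight. ■
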